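# How Much Coordination Does Self-Preemption Need? Worst-Case Limits for Age and Peak Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C\ge2$ Poisson sources that share a bufferless server and may preempt their own updates with a probability depending on the elapsed service time. Arrival rates are fixed, and service times are arbitrary with finite variance. We ask what is lost, relative to joint tuning of these rules, if each source prepares $k$ rules from its own statistics and a coordinator only says which one to use. For the sum average peak age of information, the smallest achievable worst-case loss factor is exactly $\cosh^2\big(\ln(1+\sqrt2)/(2k)\big)$ for every $C$. This is about $1.207$ without coordination and $1.049$ with one bit per source. For the sum average age of information and $C\ge12$, it is exactly $C/(2\sqrt C-1)$ for every finite $k$. Thus, over all rates and distributions, no fixed number of bits improves on no coordination at all. For $C\le11$, this factor lies between $C/(2\sqrt C-1)$ and $2$. If every offered load is at most $\mu$, then for fixed $C$ any fixed loss factor strictly between $1$ and $C/(2\sqrt C-1)$ needs, and is achieved with, $\log_2\log\mu+O(1)$ bits per source.

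**Index Terms.** Age of information, coordination, peak age of information, preemption, worst-case analysis.

## I. Introduction

A monitor that tracks several sources through one channel needs recent information about each of them. The age of information (AoI) of a source is the age of its newest delivered update, and the peak AoI (PAoI) is that age just before a delivery [2], [3]. Both can be reduced by letting a new update replace one in service. The replacement also changes how long the source holds the channel, and so it affects every other source.

### A. Background and Related Work

Multi-source bufferless queues are analyzed under probabilistic preemption in [4] and under full self-preemption in [5]. For a single source, optimal preemption is studied in [6], [7], and preemption probabilities that depend on the elapsed service time are analyzed in [8].

The closest work is that of Moltafet, Akar, Ulukus, Codreanu, and Yates [1], who extend [8] to any number of sources. They derive the average AoI and PAoI and tune a two-source system numerically. They also observe that tuning the sources separately may be suboptimal, but do not bound the loss. Constant-factor scheduling guarantees [9] and decentralized access schemes [10] are known for models that control access to the channel, which the model of [1] does not.

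Measuring the value of information by a worst-case ratio goes back to Papadimitriou and Yannakakis [11]. Our menus are related to approximate Pareto sets and portfolios [12]–[14], and the grid in Section V-C follows [12]. An error of order $k^{-2}$ is classical for $k$-point approximation of convex curves [15]. Lemma 2(iii) adapts a perturbation argument of Pal and Reuveni [16] to restarts that must wait for an arrival. The comparison of random with fixed restart times in Appendix B appears in [16], [17].

### B. Motivation and Contributions

Joint tuning makes the rule of each source depend on the statistics of all the others. We ask how much a source actually needs to be told. The two metrics give opposite answers.

- For the sum PAoI, we find the exact worst-case loss for every menu size $k$. It does not depend on $C$, and each additional bit divides the excess loss by about four.
- For the sum AoI and $C\ge12$, we find the exact worst-case loss. It grows like $\sqrt C/2$ and does not depend on $k$. An explicit uncoordinated rule attains it, and the same construction loses at most a factor $2$ for $C\le11$.
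- For bounded offered loads, we find the order of the menu size needed to beat the AoI lower bound.

The difference arises because preemption can act as admission control. Fast sources can lower the sum AoI by wasting service time on purpose, which keeps a slow source away from the server. The right amount of waste depends on the load of the slow source.

### C. Organization

Section II gives the model and the theorems. Section III reduces each rule to three moments. Sections IV and V treat the PAoI and the AoI. Section VI gives a numerical example, and Section VII concludes.

## II. System Model and Main Results

We use the model of [1]. Source $c\in\{1,\dots,C\}$, where $C\ge2$, generates a Poisson stream of rate $\lambda_c>0$. Its service times are independent copies of a positive random variable $S_c$ with cdf $F_c$ and $\mathbb E[S_c^2]<\infty$. Atoms are allowed, and all arrival processes and service times are independent. We call $(\lambda_c,F_c)$ the *type* of the source and $\lambda_c\mathbb E[S_c]$ its *offered load*.

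### A. Packet Management Policy

A *rule* is a Borel function $p_c:[0,\infty)\to[0,1]$. An arrival that finds the server idle starts service. A source-$c$ arrival that finds a source-$c$ update with elapsed service time $t$ replaces it with probability $p_c(t)$. All other arrivals are lost.

The non-preemptive (NP) rule is $p_c\equiv0$, the fully self-preemptive (FP) rule is $p_c\equiv1$, and the rule with threshold $\tau$ is $p_c(t)=\mathbf 1\{t>\tau\}$. A *profile* consists of one rule per source. Its sum average PAoI and sum average AoI are
$$\Phi_\Sigma=\sum_c\mathbb E[\Phi_c],\qquad \Delta_\Sigma=\sum_c\mathbb E[\Delta_c].$$

### B. Limited Coordination

A *$k$-menu design* assigns to each index $c$ and each type a set of at most $k$ rules. This menu may depend on $C$, but not on the types of the other sources. A coordinator who knows all types then picks the best combination of menu entries. Each source therefore receives $\log_2k$ bits, and $k=1$ means no coordination.

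The *loss* of a design on a given system is the resulting objective divided by the minimum over all profiles. Let $\rho^\Phi_k(C)$ and $\rho^\Delta_k(C)$ denote the infimum over designs of the supremum of the loss over all $C$-source systems, for $\Phi_\Sigma$ and $\Delta_\Sigma$ respectively.

### C. Summary of the Main Results

Put
$$a=\ln(1+\sqrt2),\qquad K_C=\frac{C}{2\sqrt C-1}.$$

**Theorem 1 (Sum average PAoI).** For all $C\ge2$ and $k\ge1$,
$$\rho^\Phi_k(C)=\cosh^2\frac{a}{2k}.$$
In particular, $\rho_1^\Phi(C)=(1+\sqrt2)/2$.

**Theorem 2 (Sum average AoI).** For all $C\ge2$ and $k\ge1$,
$$K_C\le\rho^\Delta_k(C)\le\rho_1^\Delta(C)\le\max\{2,K_C\}.$$
In particular, $\rho^\Delta_k(C)=K_C$ for all $C\ge12$ and all $k$.

**Theorem 3 (Bounded loads).** Fix $C\ge2$ and $1<\rho<K_C$. Let $k(\mu)$ be the least $k$ for which some $k$-menu design has AoI loss at most $\rho$ on every system whose offered loads are all at most $\mu$. Then $k(\mu)=\Theta(\log\mu)$ as $\mu\to\infty$, with constants depending on $C$ and $\rho$.

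**Remark 1.** In every lower bound, the profile used for comparison consists of threshold rules. The lower bounds therefore also hold against the jointly tuned threshold policy of [1]. The rules used for the upper bounds need not be threshold rules.

## III. Reduction to Service Episodes

Fix a type $(\lambda,F)$ and a rule $p$, and write $\bar F=1-F$. An update is served for time $T=\min\{S,R\}$, where the preemption time $R$ is independent of $S$ and
$$\Pr(R>t)=g(t):=\exp\Big(-\lambda\int_0^tp\Big).$$
It completes with probability $\varepsilon=\mathbb E[g(S)]>0$.

An *episode* starts when the source takes the idle server and ends at its next delivery. Let $B$ be its length, and put $b=\mathbb E[B]$ and $s=\mathbb E[B^2]/2$. Let $u$ be the mean service time of the delivered update. Then $d=b-u\ge0$ is the mean wasted time per episode.

We have $B=T+\mathbf 1\{R<S\}B'$ with $B'$ an independent copy of $B$. Taking moments gives
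$$u=\frac{\mathbb E[Sg(S)]}{\varepsilon},\qquad b=\frac1\varepsilon\int_0^\infty\bar Fg,\qquad s=v+bd,\tag{1}$$
where $v=\mathbb E[T^2]/(2\varepsilon)=\varepsilon^{-1}\int_0^\infty t\bar F(t)g(t)\,dt$.

The next lemma rearranges [1, Theorems 1 and 2]. We include a short derivation that also covers atoms.

**Lemma 1.** Let
$$D=1+\sum_j\lambda_jb_j,\qquad y_c=\frac D{\lambda_c},\qquad H=\sum_j\frac1{\lambda_j},\qquad\theta_c=\frac1{\lambda_cH}\in(0,1).$$
Then
$$\Phi_\Sigma=H+\sum_c\frac{\theta_cu_c+b_c}{\theta_c},\tag{2}$$
$$\Delta_\Sigma=\sum_cJ_c,\qquad J_c:=y_c-d_c+\frac{Cs_c}{y_c}\ge0.\tag{3}$$

*Proof.* Let $W$ be the time from a source-$c$ delivery to the start of its next episode. The idle time $I$ within $W$ is exponential with rate $\lambda_c$. During idle time, source $j$ starts episodes at rate $\lambda_j$. Hence
$$\mathbb E[W\mid I]=I\Big(1+\sum_{j\ne c}\lambda_jb_j\Big),\qquad\operatorname{Var}(W\mid I)=2I\sum_{j\ne c}\lambda_js_j.$$
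The inter-delivery time $V_c$ is the independent sum $W+B_c$, so
$$\mathbb E[V_c]=y_c,\qquad\tfrac12\mathbb E[V_c^2]=y_c(y_c-b_c)+\frac1{\lambda_c}\sum_j\lambda_js_j.$$
The renewal identities $\mathbb E[\Phi_c]=u_c+\mathbb E[V_c]$ and $\mathbb E[\Delta_c]=u_c+\mathbb E[V_c^2]/(2\mathbb E[V_c])$ of [1, Sec. II-B] now give
$$\mathbb E[\Phi_c]=u_c+y_c,\qquad\mathbb E[\Delta_c]=y_c-d_c+\sum_j\frac{s_j}{y_j}.$$
Sum over $c$. Finally, $J_c\ge0$ because $d_c\le b_c\le y_c$. ∎

Call a rule *regular* if $s\le b(b+1/\lambda)$.

**Lemma 2.** Fix a type.

(i) Every rule satisfies $b^2+d^2\le2s$, and hence $d\le\sqrt s$.

(ii) The attainable triples $(u,b,s)$ form a compact set, so $b^*:=\min b$ exists and is positive. The set $\mathcal K$ of attainable pairs $(u,b)$ is convex.

(iii) For every rule there is a regular rule with $\tilde u\le u$ and $\tilde b\le b$. In particular, some regular rule has $b=b^*$.

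*Proof.* See Appendix A. ∎

## IV. Derivation of the PAoI Limit

For $P=(u,b)$ and $\theta\in[0,1]$, write $f_\theta(P)=\theta u+b$. By (2), the other sources affect the best rule of source $c$ only through $\theta_c$. We will use $\sinh a=1$ and $\cosh a=\sqrt2$.

### A. Step 1: Construction of the Menus

Fix a type, and let $\rho=\cosh^2(a/(2k))=(1+\cosh(a/k))/2$. Say that $P\in\mathcal K$ *serves* $\theta$ if $f_\theta(P)\le\rho\min_{\mathcal K}f_\theta$. By (2), it suffices to find $k$ points that together serve all of $[0,1]$.

For each $\theta$, fix a minimizer $P_\theta$ of $f_\theta$ on $\mathcal K$. For $\theta<\theta'$, define $\delta(\theta,\theta')\ge0$ by
$$\cosh^2\delta(\theta,\theta')=\frac{f_\theta(P_{\theta'})}{f_\theta(P_\theta)}\cdot\frac{f_{\theta'}(P_\theta)}{f_{\theta'}(P_{\theta'})}.$$

**Lemma 3.**

(i) $\delta(\theta,\theta')\le a$.

(ii) If $\vartheta_1<\vartheta_2<\vartheta_3$, then $\delta(\vartheta_1,\vartheta_2)+\delta(\vartheta_2,\vartheta_3)\le\delta(\vartheta_1,\vartheta_3)$.

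(iii) If $\delta(\theta,\theta')\le a/k$, then a single point serves both $\theta$ and $\theta'$.

*Proof.* For increasing parameters $\vartheta_i$, let $r_i\in[0,1]$ be the ratio $u/b$ at $P_{\vartheta_i}$. Put $A_{ij}=1+\vartheta_ir_j$ and $\delta_{ij}=\delta(\vartheta_i,\vartheta_j)$. For $i<j$,
$$\cosh^2\delta_{ij}=\frac{A_{ij}A_{ji}}{A_{ii}A_{jj}},\qquad\sinh^2\delta_{ij}=\frac{(\vartheta_j-\vartheta_i)(r_i-r_j)}{A_{ii}A_{jj}}.$$
Thus $r_i\ge r_j$ and $\sinh\delta_{ij}\le1$, which proves (i).

For (ii), the addition formula gives
$$\sinh(\delta_{12}+\delta_{23})=\frac{\sqrt{(\vartheta_2-\vartheta_1)A_{32}\,(r_1-r_2)A_{23}}+\sqrt{(\vartheta_3-\vartheta_2)A_{12}\,(r_2-r_3)A_{21}}}{A_{22}\sqrt{A_{11}A_{33}}}.$$
Since $1+\vartheta r$ is affine in each variable,
$$(\vartheta_2-\vartheta_1)A_{32}+(\vartheta_3-\vartheta_2)A_{12}=(\vartheta_3-\vartheta_1)A_{22},$$
$$(r_1-r_2)A_{23}+(r_2-r_3)A_{21}=(r_1-r_3)A_{22}.$$
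By Cauchy–Schwarz, the numerator is at most $A_{22}\sqrt{(\vartheta_3-\vartheta_1)(r_1-r_3)}$. Hence $\sinh(\delta_{12}+\delta_{23})\le\sinh\delta_{13}$.

For (iii), write the two factors defining $\cosh^2\delta$ as $1+X$ and $1+Y$, where $X,Y\ge0$. If $X=Y=0$, use $P_\theta$. Otherwise use $(XP_\theta+YP_{\theta'})/(X+Y)\in\mathcal K$. For both parameters, its ratio to the optimum is
$$1+\frac{XY}{X+Y}\le1+\frac{\sqrt{XY}}2\le\frac{1+\cosh\delta}2\le\rho,$$
where we used $(1+\sqrt{XY})^2\le(1+X)(1+Y)$. ∎

Call two parameters *compatible* if one point serves both. That point then serves the whole interval between them, because $\min_{\mathcal K}f_\theta$ is concave in $\theta$. The compatible pairs form a closed set, because $\mathcal K$ is compact.

Put $\zeta_0=0$, and let $\zeta_i$ be the largest parameter in $[\zeta_{i-1},1]$ compatible with $\zeta_{i-1}$. If $\zeta_k=1$, we have the required menu.

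Suppose instead that $\zeta_k<1$, and put $\vartheta_k=1$. Given $\vartheta_i>\zeta_i$, the pair $(\zeta_{i-1},\vartheta_i)$ is incompatible. By closedness, so is $(\vartheta_{i-1},\vartheta_i)$ for some $\vartheta_{i-1}\in(\zeta_{i-1},\vartheta_i)$. Repeating this for $i=k,\dots,1$ and applying Lemma 3 gives
$$a<\sum_{i=1}^k\delta(\vartheta_{i-1},\vartheta_i)\le\delta(\vartheta_0,\vartheta_k)\le a,$$
a contradiction. This proves the upper bound in Theorem 1.

### B. Step 2: A Matching Lower Bound

We first show that prescribed convex trade-offs between $u$ and $b$ come from actual service distributions.

**Lemma 4.** Let $P_i=(u_i,b_i)$, $0\le i\le L$, with $L\ge1$, satisfy
$$0<u_0<\dots<u_L=b_L<\dots<b_0.$$
Suppose $\kappa_i=(u_i-u_{i-1})/(b_{i-1}-b_i)$ increases with $i$. Then there is a distribution $F$, supported on points $0<\tau_0<\dots<\tau_L$, with these properties.

(i) For every $\lambda$, every rule, and every linear function $f$ with nonnegative coefficients, $f(u,b)\ge\min_if(P_i)$.

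(ii) The pair $P_i^\lambda$ attained by threshold $\tau_i$ tends to $P_i$ as $\lambda\to\infty$.

*Proof.* See Appendix B. ∎

For $0<t\le a$, define
$$P(t)=(\sinh t,\ \cosh(a-t)),\qquad\theta(t)=\frac{\sinh(a-t)}{\cosh t}.$$
The addition formulas give $f_{\theta(t)}(P(t'))=\sqrt2\cosh(t-t')/\cosh t$.

Fix $0<h<a/k$. Choose $0<t_0<\dots<t_k<a$ with spacing $h$, and put $t_{k+1}=a$. Along the curve, $-db/du=\theta(t)$ decreases, and $P(a)=(1,1)$. Thus Lemma 4 applies to $P_i=P(t_i)$. Give source 1 the resulting distribution and rate $\lambda$.

For $i\le k$, let $\hat f_i=f_{\theta(t_i)}/f_{\theta(t_i)}(P_i)$, so that $\hat f_i(P_l)=\cosh(t_i-t_l)$. For distinct $i,j\le k$, every $t_l$ is at distance at least $h$ from one of $t_i,t_j$. By Lemma 4(i), every rule therefore satisfies
$$\hat f_i+\hat f_j\ge1+\cosh h.$$
So each rule has $\hat f_i<(1+\cosh h)/2$ for at most one of the $k+1$ indices. Whatever the menu of source 1, there is an index $i$ such that all its entries have $\hat f_i\ge(1+\cosh h)/2$.

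Put $\theta=\theta(t_i)\in(0,1)$. Give every other source the rate $(C-1)\lambda\theta/(1-\theta)$, so that $\theta_1=\theta$ and $H=1/(\lambda\theta)$. Give these sources deterministic service times tending to zero. Compare with the profile that uses threshold $\tau_i$ at source 1 and NP elsewhere. By (2), the worst-case loss is at least
$$\frac{1+\cosh h}{2}\cdot\frac{f_\theta(P_i)}{1/\lambda+f_\theta(P_i^\lambda)}.$$
As $\lambda\to\infty$, the second factor tends to $1$ for each of the finitely many possible indices. Letting $h\uparrow a/k$ proves Theorem 1. ∎

**Remark 2 (Tuning in isolation).** A source that minimizes its PAoI as if it were alone minimizes $f_1$. Since $f_1/2\le f_\theta\le f_1$ on $\mathcal K$, this loses at most a factor $2$.

The factor is sharp. Apply Lemma 4 to $(\eta,2-2\eta)$ and $(1,1)$, where $0<\eta<1/2$. Every rule has $(1-2\eta)u+(1-\eta)b\ge2-3\eta$, and the isolated optimum has $u+b\le2-\eta+o(1)$ as $\lambda\to\infty$. It therefore has $b\ge2-2\eta-o(1)$, whereas NP has $u=b=1$. Choose the other sources as above with $\theta=\lambda^{-1/2}$, and let $\eta\to0$. Thus a better local rule cuts the worst-case loss from $2$ to $1.207$ without any communication.

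## V. Derivation of the AoI Limits

Throughout this section, $n=\sqrt C$, $\sigma=\sqrt s$, and $x=b+1/\lambda$. In every profile, $y_c\ge x_c$.

### A. Step 1: Finite Menus Miss a Scale

**Lemma 5.** Let $M\ge3$ and $\mu\ge3$ satisfy $(MC^2)^{k(C-1)+1}\le\mu/\ln\mu$. Over systems with offered loads at most $\mu$, every $k$-menu design has worst-case AoI loss at least $K_C/(1+1/M)^2$.

*Proof.* Let sources $2,\dots,C$ have service time $1$ and rate $\ln\mu$. Their menus give at most $k(C-1)$ values of $1+\lambda_jb_j$. The intervals
$$\Big(\frac z{MC},\,Cz\Big),\qquad z=(MC^2)^i\ln\mu,\quad1\le i\le k(C-1)+1,$$
are disjoint, so one of them contains none of these values. Fix the corresponding $z\le\mu$.

Put $A=1+\sum_{j\ge2}\lambda_jb_j$. This lies between $\max_{j\ge2}(1+\lambda_jb_j)$ and $C$ times that maximum. Hence every combination of menu entries has $A\le z/M$ or $A\ge Cz$.

Let source 1 have exponential service with mean $m$ and rate $z/m$. By memorylessness, every rule gives $b_1=m$ and $s_1=m^2$. With $\xi=1+A/z$, equation (3) gives
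$$J_1=u_1+m\Big(\xi-1+\frac C\xi\Big).$$
Every menu combination has $\xi\le1+1/M$ or $\xi\ge C+1$. In both cases,
$$\Delta_\Sigma\ge J_1\ge\frac{Cm}{1+1/M}.$$

For comparison, give sources $2,\dots,C$ a common threshold. As it decreases from $1$ to $0$, each $\lambda_jb_j$ moves continuously from $\ln\mu$ to $\mu-1$. Since $3C^2\ln\mu\le z\le\mu$ and $C-1\ge2(n-1)$,
$$1+(C-1)\ln\mu\le(n-1)z\le1+(C-1)(\mu-1).$$
Some threshold therefore gives $\xi=n$. Use FP at source 1, so that $u_1=m/(1+z)\le m/M$. Then $J_1\le m(2n-1)(1+1/M)$. The terms $J_2,\dots,J_C$ do not depend on $m$, so letting $m\to\infty$ proves the lemma. ∎

Taking $M$ arbitrarily large, and $\mu$ large enough for each $M$, proves the lower bound in Theorem 2.

### B. Step 2: An Uncoordinated Rule

Set
$$\rho=\max\{2,K_C\},\qquad\beta=\rho\Big(1-\frac9{16C}\Big)>1.$$
For a rule of a given type, define $Q=2n\sigma-d$, and let $Q^*$ be its minimum over all rules. Each source acts as follows.

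- **Case A.** If $Q^*\le\beta\sqrt{2C-1}\,b^*$, use a rule minimizing $Q$.
- **Case B.** Otherwise, use a regular rule with $b=b^*$.

**Lemma 6.** The selected rule is regular and satisfies $b\le\beta b^*$.

*Proof.* Only Case A needs proof. The function $\varphi(b)=2n\sqrt{b(b+1/\lambda)}-b$ is increasing. If the minimizer were not regular, Lemma 2(iii) would give a rule with
$$\tilde Q\le\varphi(\tilde b)+\tilde u\le\varphi(b)+u<Q^*,$$
which is impossible. Next, Cauchy–Schwarz and Lemma 2(i) give
$$\sqrt{2C-1}\,b+d\le\sqrt{2C}\sqrt{b^2+d^2}\le2n\sigma.$$
Thus $b\le Q^*/\sqrt{2C-1}\le\beta b^*$. ∎

Let primes refer to an arbitrary competing profile. We prove $J_c\le\rho J_c'$ for each $c$, which by (3) completes the proof of Theorem 2. Drop the index $c$. Lemma 6 gives $b_j\le\beta b_j'$ for every source $j$, and hence
$$y\le\beta y',\qquad y-x\le\beta(y'-x').\tag{4}$$

*1) Lower bounds on the competitor.* Put $\omega=Q^*/(2n-1)$. For $1/(2n)\le t\le1$,
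$$J'\ge(1-t^2)y'+(2nt-1)\omega.\tag{5}$$
Indeed, $Cs'/y'\ge2nt\sigma'-t^2y'$, and $d'\le\sigma'$ gives
$$2nt\sigma'-d'=\frac{(2nt-1)Q'+2n(1-t)(\sigma'-d')}{2n-1}\ge(2nt-1)\omega.$$
Taking $t=1$ and $t=3/(4n)$, and using $\rho\ge2$, we obtain
$$J'\ge Q^*,\qquad\rho J'\ge\beta y'+\omega.\tag{6}$$

*2) Case A.* Regularity gives $\sigma\le x\le y$. Also, $Q^*=(2n-1)\sigma+(\sigma-d)$, so $\sigma\le\omega$.

If $y\le C\sigma$, then $(y-\sigma)(y-C\sigma)\le0$, that is, $y+C\sigma^2/y\le(C+1)\sigma$. Since $K_C\ge1$,
$$J\le C\sigma+(\sigma-d)\le K_CQ^*\le\rho J'.$$
If $y>C\sigma$, then (4) and (6) give $J\le y+\sigma\le\beta y'+\omega\le\rho J'$.

*3) Case B.* Regularity gives $J\le y+Cb^*x/y$. We claim that
$$J\le\max\{y'+Cb^*,\ \beta y'\}.\tag{7}$$
This is clear if $y\le y'$. Otherwise, write $y=(1-\eta)y'+\eta\beta y'$ with $0<\eta\le1$. Since $x\le x'$, (4) gives $y-x\le\beta(y'-x)$. This rearranges to $x\le(1-\eta)y'$, so $x/y\le1-\eta$. Hence
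$$J\le(1-\eta)(y'+Cb^*)+\eta\beta y',$$
which proves (7).

The second term in (7) is at most $\rho J'$ by (6). For the first, take $t=\sqrt{1-1/\rho}$ in (5) and use the condition defining Case B. This yields
$$\rho J'\ge y'+\psi(C)\,b^*,\qquad\psi(C):=\rho\beta\sqrt{2C-1}\,\frac{2nt-1}{2n-1}.$$
It remains to check that $\psi(C)\ge C$. Note that $K_C$ is increasing and $K_{11}<2<K_{12}$.

For $C\ge12$, we have $\rho=K_C\ge2$ and $t=1-1/n$, so
$$\frac{\psi(C)}C\ge2\Big(1-\frac9{16C}\Big)\sqrt{2-\frac1C}\;\frac{n(2n-3)}{(2n-1)^2}.$$
The last factor equals $\frac12-\frac{2n+1}{2(2n-1)^2}$. The right side is therefore increasing in $C$, and at $C=12$ it exceeds $1.02$.

For $2\le C\le11$, we have $\rho=2$ and
$$\psi(C)=4\Big(1-\frac9{16C}\Big)\sqrt{2C-1}\,\frac{\sqrt2\,n-1}{2n-1}.$$
This is increasing in $C$. Its values at $C=2,3,5,7,9,11$ exceed $2.7,\ 4.2,\ 6.6,\ 8.4,\ 10.02,\ 11.3$, respectively. Thus $\psi(C)\ge C$ throughout, and Theorem 2 follows. ∎

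**Remark 3 (Comparable rates).** The growth with $C$ requires very different arrival rates. Suppose every source uses a regular rule with $b=b^*$. Then $y_c\le y'_c$ and $J_c\le y_c+Cb_c$, while
$$C\sum_cb_c\le\frac{CD}{\lambda_{\min}}\le\frac{\lambda_{\max}}{\lambda_{\min}}\sum_cy_c.$$
By (5) with $t=1/(2n)$, the loss is at most $\frac{4C}{4C-1}\big(1+\lambda_{\max}/\lambda_{\min}\big)$.

### C. Step 3: Bounded Loads

We now prove Theorem 3, with $\rho$ as in its statement. Choose $M\ge3$ with $K_C/(1+1/M)^2>\rho$. For $\mu\ge3$, Lemma 5 forces
$$k(\mu)(C-1)+1>\frac{\ln(\mu/\ln\mu)}{\ln(MC^2)},$$
which is the lower bound.

For the upper bound, let primes refer to an optimal profile. Since $d'\le\sigma'\le(y'+Cs'/y')/2$,
$$y'+Cs'/y'\le2J'.\tag{8}$$
The profile in Remark 3 has $D\le1+C\mu$, because $b^*\le\mathbb E[S]$. It also has $\Delta_\Sigma\le(1+C)DH$. Summing (8) over the sources therefore shows that
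$$D'\le\bar D:=2(1+C)(1+C\mu).$$

For a rule, put $z=1/C+\lambda b$, so that $D=\sum_cz_c$ and $0\le\lambda d/z\le1$. Fix $\eta>0$. Partition the rules with $z\le\bar D$ into cells according to
$$\Big(\Big\lfloor\frac{\ln z}\eta\Big\rfloor,\ \Big\lfloor\frac{\lambda d}{\eta z}\Big\rfloor\Big).$$
For fixed $C$ and $\eta$, there are $O(\log\mu)$ cells. From each nonempty cell, put in the menu one rule whose $s$ is within a factor $e^\eta$ of the infimum over the cell. This infimum is positive by Lemma 2.

The coordinator selects, for each source, the entry from the cell of its optimal rule. Then
$$e^{-\eta}\le\frac y{y'}\le e^\eta,\qquad s\le e^\eta s',\qquad d\ge\frac z{z'}d'-\frac{\eta z}\lambda\ge d'-\eta y'-\eta y.$$
Using $(1+\eta)e^\eta+\eta\le e^{3\eta}$ and (8), we get
$$J\le J'+(e^{3\eta}-1)\Big(y'+\frac{Cs'}{y'}\Big)\le(2e^{3\eta}-1)J'.$$
Choosing $\eta$ with $2e^{3\eta}-1\le\rho$ proves Theorem 3. ∎

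## VI. Numerical Example

The table evaluates Theorems 1 and 2.

| Bits per source | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| PAoI loss, any $C\ge2$ | 1.207 | 1.049 | 1.012 | 1.003 |
| AoI loss, $C=16$ | 2.286 | 2.286 | 2.286 | 2.286 |
| AoI loss, $C=100$ | 5.263 | 5.263 | 5.263 | 5.263 |

To see the mechanism of Lemma 5, take fifteen sources with service time $1$ and rate $10$. Add one FP source with rate $0.01$ and exponential service of mean $10^6$. With NP at the fast sources, (3) gives $\Delta_\Sigma\approx1.58\times10^7$.

Now choose their threshold so that $b_j=200$. Each then wastes $199$ time units per delivery on average, yet $\Delta_\Sigma$ falls to about $7.06\times10^6$. The slow source's share of the server has dropped from about $99\%$ to $25\%$.

## VII. Conclusions

We quantified the value of jointly tuning age-dependent self-preemption rules. For the sum PAoI, one bit per source brings every system within $5\%$ of the joint optimum, and the exact trade-off does not depend on the number of sources. For the sum AoI with at least twelve sources, the best worst-case factor is $C/(2\sqrt C-1)$ for every finite menu size. Beating it by a fixed margin takes menus that grow logarithmically with the load bound. For $2\le C\le11$, we have only the bounds of Theorem 2, and the exact AoI value remains open.

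## Appendix A: Proof of Lemma 2

(i) By Cauchy–Schwarz, $2v\ge\mathbb E[S^2g(S)]/\varepsilon\ge u^2$. By (1), $2s\ge u^2+2bd=b^2+d^2\ge2d^2$.

(ii) The functions $g$ arising from rules form the set
$$\mathcal G=\{g:\ g(0)=1,\ g\text{ nonincreasing},\ e^{\lambda t}g(t)\text{ nondecreasing}\}.$$
Indeed, these conditions say that $-\ln g$ starts at zero and is nondecreasing and $\lambda$-Lipschitz. The set $\mathcal G$ is convex, and by Arzelà–Ascoli it is compact under locally uniform convergence.

The quantities $\varepsilon,\varepsilon u,\varepsilon b,\varepsilon v$ are linear in $g$. They are continuous by dominated convergence, and $\varepsilon\ge\mathbb E[e^{-\lambda S}]>0$. This proves compactness. The set $\mathcal K$ is convex because it is the image of $\mathcal G$ under a linear-fractional map with a common positive denominator.

(iii) Given $g$, let $\mathcal G'$ be the compact set of all $\gamma\in\mathcal G$ for which $\gamma/g$ is nonincreasing. Let $\tilde g$ minimize $b$ on $\mathcal G'$, so that $\tilde b\le b$. The delivered service time is reweighted by the nonincreasing function $\tilde g/g$, so Chebyshev's association inequality gives $\tilde u\le u$.

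The functional
$$\Lambda(\gamma)=\int_0^\infty\bar F\gamma-\tilde b\,\mathbb E[\gamma(S)]$$
is nonnegative on $\mathcal G'$ and vanishes at $\tilde g$. Let $g_t\in\mathcal G'$ agree with $\tilde g$ on $[0,t]$ and equal $\tilde g(t)e^{-\lambda(\tau-t)}$ at $\tau>t$. Cancelling the common part in $\Lambda(\tilde g)\le\Lambda(g_t)$ gives
$$\int_t^\infty\bar F\tilde g-\tilde b\,\mathbb E[\tilde g(S);S>t]\le\int_t^\infty\bar Fg_t\le\frac{\bar F(t)\tilde g(t)}\lambda.$$
Integrating over $t$ and dividing by $\tilde\varepsilon$ yields $\tilde v-\tilde b\tilde u\le\tilde b/\lambda$. By (1), this is regularity. ∎

## Appendix B: Proof of Lemma 4

We construct the atoms $\tau_i$ together with the values $q_i=F(\tau_i)$. Put $\tau_0=u_0$ and $q_0=u_0/b_0<1$. For $i\ge1$, choose $q_i\in(q_{i-1},1]$ and $\tau_i$ such that
$$\tau_i(q_i-q_{i-1})=u_iq_i-u_{i-1}q_{i-1},\qquad\tau_i(1-q_i)=(b_i-u_i)q_i.\tag{9}$$
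The second equation also holds for $i=0$. For $i<L$, a solution with $q_i<1$ exists because
$$(u_iq-u_{i-1}q_{i-1})(1-q)-(b_i-u_i)q(q-q_{i-1})$$
is positive at $q=q_{i-1}$ and negative at $q=1$. For $i=L$, take $q_L=1$.

We check that the atoms are in order. Let $\gamma_i=u_i+\kappa_ib_i=u_{i-1}+\kappa_ib_{i-1}$. Then $\tau_0<\gamma_1$ and $\gamma_{i+1}-\gamma_i=(\kappa_{i+1}-\kappa_i)b_i>0$. Equations (9) give
$$b_iq_i-b_{i-1}q_{i-1}=(\tau_i-\tau_{i-1})(1-q_{i-1}).$$
Adding $\kappa_i$ times this identity to the first equation in (9) gives
$$(\gamma_i-\tau_i)(q_i-q_{i-1})=\kappa_i(\tau_i-\tau_{i-1})(1-q_{i-1}).$$
So $\tau_i$ is a strict convex combination of $\tau_{i-1}$ and $\gamma_i$. By induction, $\tau_{i-1}<\tau_i<\gamma_i$.

By (9), the resulting distribution satisfies
$$\mathbb E[S;S\le\tau_i]=u_iq_i,\qquad\mathbb E[\min\{S,\tau_i\}]=b_iq_i.$$
Under threshold $\tau_i$, we have $g(t)\to\mathbf 1\{t\le\tau_i\}$ as $\lambda\to\infty$. Part (ii) now follows from (1).

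For part (i), note that for every $\tau\in[0,\infty]$,
$$f\big(\mathbb E[S;S\le\tau],\ \mathbb E[\min\{S,\tau\}]\big)\ge F(\tau)\min_if(P_i).$$
This is trivial for $\tau<\tau_0$ and holds at each atom by the identities above. After an atom, only the second argument of $f$ changes before the next atom, and it does not decrease. Averaging over $\tau=R$ and dividing by $\varepsilon$ proves (i). ∎
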